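# Approximate Recovery by Queries: Locally Encodable Source Codes Have Redundancy Θ(log Δ/Δ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering labels from nonadaptive queries on at most $\Delta$ elements each is a form of locally encodable source coding. Mazumdar and Pal showed that approximate recovery in this model misses the rate-distortion bound by at least an amount exponentially small in $\Delta$. We show that the true order of the gap is $\ln\Delta/\Delta$. Hence no pattern of overlapping queries, with any query functions and any decoder, improves the gap of disjoint blocks by more than a constant factor. The result holds for every finite memoryless source and finite distortion measure, for noiseless answers and for all but finitely many noise levels. Under Hamming distortion there is exactly one exception, in which single-label queries already meet Shannon's limit. The converse uses only the average number of queries per element, so it also covers smooth encoders.

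## I. Introduction

Consider $n$ elements with hidden labels, drawn independently from a known prior. An oracle, such as a pool of crowd workers, answers yes/no questions, possibly with errors. All questions are posed at once, and none may involve more than $\Delta$ elements. The aim is to label all but a fraction $\delta$ of the elements correctly. Without the limit on $\Delta$, Shannon's theory gives the number of questions needed. We ask what the limit costs.

Mazumdar and Pal [1] identified this problem with locally encodable source coding, a relative of the smooth compression of Montanari and Mossel [3]. For exact recovery of binary labels from noiseless answers, locality is cheap: XOR queries of size $O(\ln(1/\epsilon))$ come within $\epsilon$ of the entropy [5]. For approximate recovery, XOR queries of any size stay away from the rate-distortion bound, and Wu [6] recently found their exact trade-off.

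For general queries, the best published converse we know is [1, Theorem 6], which builds on Chandar's thesis [2]. It gives a gap of $e^{-O(\Delta)}$ for binary labels and noiseless answers. In the other direction, quantizing disjoint blocks of $\Delta$ labels leaves a gap of $O(\ln\Delta/\Delta)$ [4]. The classical converses for block codes [7], [8] and their recent refinements [9] do not help here. They depend on the total length $n$, and overlapping queries can tie all $n$ labels together.

We prove that blocks are order-optimal. Coming within $\epsilon$ of Shannon's limit therefore takes queries of size $\Theta(\epsilon^{-1}\ln\epsilon^{-1})$.

A similar logarithm arises in circuit complexity, where it depends on the model. Computing Majority from $\Delta$-local functions takes $\Omega((n/\Delta)\ln\Delta)$ of them [10]. Yet in depth-three circuits, overlapping local tests beat disjoint blocks and remove the logarithm [11]. The argument of [10] loses a factor exponential in the number of times a variable is read. Here that number is of order $\Delta$, so a different proof is needed.

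## II. Problem Setup and Information Theoretic View

The labels $X=(X_1,\dots,X_n)$ are i.i.d. with a strictly positive law $P$ on $\{0,\dots,k-1\}$. Query $j\le m$ is a function $f_j(x)\in\{\pm1\}$ of the labels in a set $S_j$. Repeated queries are allowed. Write $F=(f_1,\dots,f_m)$. The answers are the coordinatewise product $Y=F(X)Z$, where the signs $Z_j$ are independent and equal $-1$ with probability $q\in[0,1/2)$.

Logarithms are natural, $h$ is the binary entropy, and $C=\ln2-h(q)$. We write $d_H$ for Hamming distance and $\|\cdot\|$ for total variation.

A decoder maps $Y$ to a vector $\hat X$ over a finite alphabet. For a finite distortion measure $\rho\ge0$, the scheme *has distortion $\delta$* if $\sum_i\mathbb E\rho(X_i,\hat X_i)\le\delta n$. Randomized schemes reduce to deterministic ones by fixing the seed. We assume the nontrivial range
$$\mathbb E\min_{\hat x}\rho(X_1,\hat x)<\delta<\delta_{\max}:=\min_{\hat x}\mathbb E\rho(X_1,\hat x),$$
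and let $R=R(\delta)>0$ be the rate-distortion function. Define
$$\operatorname{gap}(\Delta)=\inf\Big(\frac{mC}{n}-R\Big),$$
over all $n$ and all schemes of distortion $\delta$ with every $|S_j|\le\Delta$.

**Information theoretic view.** We use the standard optimality conditions for $R(\delta)$ [12, Sec. 9.4]. There are $\lambda>0$ and an optimal test channel $W$, of distortion $\delta$ and output law $Q$, such that
$$W(\hat x|b)=\frac{Q(\hat x)e^{-\lambda\rho(b,\hat x)}}{z(b)},\qquad \sum_b\frac{P(b)e^{-\lambda\rho(b,\hat x)}}{z(b)}\le1\quad\text{for all }\hat x.$$
Here $z(b)$ is the normalizer, and $R=-\lambda\delta-\mathbb E\ln z(X_1)$.

Let $\mu_{\hat x}$ be the law proportional to $P(b)e^{-\lambda\rho(b,\hat x)}/z(b)$. Let $\mathcal M$ be the finite set of these laws, and let $L\ge1$ bound every $|\ln(\mu_{\hat x}(b)/P(b))|$. For an answer vector $y$ put
$$\mu_i^y=\mu_{\hat X_i(y)},\qquad \mu^y=\prod_i\mu_i^y,\qquad a^y(x)=\ln\frac{\mu^y(x)}{P^n(x)}.$$
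For a scheme of distortion $\delta$, the conditions above give
$$\mathbb E\,a^Y(X)\ge nR.\tag{1}$$
Consequently
$$\mathcal E:=\mathbb E\,D(P_{X|Y}\|\mu^Y)=I(X;Y)-\mathbb E\,a^Y(X)\le I(X;Y)-nR.\tag{2}$$
So a nearly optimal scheme has posteriors close to product measures. We show that local queries limit how close they can be.

Call $q>0$ *resonant* if there are distinct $\mu,\mu'\in\mathcal M$ and a $\pm1$-valued function $\varphi$ with
$$\mu'(b)\propto\mu(b)\big(q/(1-q)\big)^{\varphi(b)}.$$
Only finitely many $q$ are resonant. Under Hamming distortion with $k\ge3$ none is, because $\mu'/\mu$ takes three values. With $k=2$ only $q=\delta$ is resonant.

An instance is *regular* if either of the following holds:

- $q$ is not resonant (this includes $q=0$);
- $k=2$, the distortion is Hamming, and $P$ is not uniform.

**Contributions.**

1. *Noiseless queries (Sec. III-A).* The gap is $\Theta(\ln\Delta/\Delta)$ for every prior and distortion measure.
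2. *Noisy queries (Sec. III-B).* The same holds for every regular instance. This settles all cases of Hamming distortion.
3. *Sparse encoders (Sec. III-C).* Both lower bounds follow from one inequality, valid for every $n$, in terms of the average number of queries per element.

## III. Main Results and Techniques

### A. Noiseless queries and approximate recovery

**Theorem 1.** *If $q=0$, then $\operatorname{gap}(\Delta)=\Theta(\ln\Delta/\Delta)$ as $\Delta\to\infty$.*

The lower bound is derived in Section III-C. The upper bound is classical in substance [7], [8]. We prove the form we need, writing $\rho_{\max}=\max\rho$.

**Lemma 1.** *For large $\ell$ there is a quantizer of length $\ell$ with $K$ codewords, where $\ell R\le\ln K\le\ell R+O(\ln\ell)$, and distortion at most $\delta-2\rho_{\max}/\ell$.*

*Proof.* On the support of $Q$, the channel $W_u=(1-u)W+uQ$ is positive for small $|u|$. For a type $T$, let $I(T,u)=\sum_bT(b)D(W_u(\cdot|b)\|Q)$, and let $\delta(T,u)$ be the distortion of $W_u$ on input law $T$.

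At $(P,0)$ we have $\partial_uI\le-R$ by convexity, and $\partial_u\delta(T,u)\ge\delta_{\max}-\delta>0$. So near $P$ there is a smooth $u(T)$ with $u(P)=0$ and $I(T,u(T))=R$.

For a block of type $T$ near $P$, round $W_{u(T)-A_1/\ell}$ to a conditional type. A word drawn from $Q^\ell$ has this conditional type with probability at least $e^{-\ell R-O(\ln\ell)}$. Among $e^{\ell R+O(\ln\ell)}$ random words, one has it except with probability $1/\ell$.

Now $\mathbb ET=P$ and $\mathbb E\|T-P\|^2=O(1/\ell)$, and $T$ is far from $P$ with exponentially small probability. By Taylor expansion the mean distortion is at most $\delta+(O(1)-cA_1)/\ell$, where $c>0$ and the $O(1)$ do not depend on $A_1$. Take $A_1$ large. ∎

**Querying scheme.** Quantize disjoint blocks of length $\Delta$, and ask for the $\lceil\log_2K\rceil$ bits of each index. The gap is $O(\ln\Delta/\Delta)$.

### B. Noisy queries and approximate recovery

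**Theorem 2.** *Every regular instance has $\operatorname{gap}(\Delta)=\Theta(\ln\Delta/\Delta)$. Under Hamming distortion the only other instances have two equiprobable labels and $q=\delta$, and for these $\operatorname{gap}(1)=0$.*

The exception is the familiar case where uncoded transmission is optimal [13]: ask for each label once. We prove the upper bound for all $q>0$.

**Querying scheme.** Let $\ell=\lfloor\Delta/2\rfloor$, and quantize $n_0=n/\ell$ blocks by Lemma 1. Each query picks two blocks independently and uniformly, and asks for a uniformly random $\pm1$ function of their indices. Use $m=\lceil(1+\gamma)n_0\ln K/C\rceil$ queries, where $\gamma=A_2\ln\ell/\ell$. Decode the indices by maximum likelihood.

*Proof of the upper bound.* Fix a set of $xn_0$ blocks and put $y=1-x$. A query meets this set with probability $x(1+y)$. On such a query, an index vector that is wrong exactly on the set gives a uniform sign independent of the true one.

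By Gallager's random coding bound [12, Sec. 5.6], the probability that some such vector is at least as likely as the truth is at most
$$K^{\zeta xn_0}\exp\big\{-mx(1+y)(1-e^{-E_0(\zeta)})\big\},\qquad0\le\zeta\le1.$$
Here $E_0$ is smooth, with $E_0(0)=0$ and $E_0'(0)=C$. Hence $1-e^{-E_0(\zeta)}\ge C\zeta(1-A_3\zeta)$ for some $A_3\ge1$. Taking $\zeta=(y+\gamma)/(8A_3)$ bounds the probability by
$$\exp\{-n_0\ell R\,x(y+\gamma)^2/(16A_3)\}.$$

There are at most $e^{n_0h(x)}$ such sets. For $1/\ell\le x\le1/2$ we have $h(x)\le x\ln(e\ell)$, and for $x\ge1/2$ we have $h(x)\le(y+\gamma)\ln(e\ell)$. So for large $A_2$ and $\ell$, the probability that at least $n_0/\ell$ indices are wrong vanishes as $n_0\to\infty$. The slack in Lemma 1 absorbs the added distortion. ∎

### C. Lower bounds (converse)

**Theorem 3.** *Fix a regular instance and $M\ge1$. There is $c>0$ such that, for all $n\ge1$ and $d\ge2$, every scheme of distortion $\delta$ with $m\le Mn$ and $\sum_j|S_j|\le dn$ satisfies*
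$$I(X;Y)\ge n\Big(R+c\,\frac{\ln d}{d}\Big).$$

To obtain the lower bounds in Theorems 1 and 2, take $M=(R+1)/C$. If $m>Mn$, the gap of the scheme exceeds 1. Otherwise apply Theorem 3 with $d=M\Delta$, and use $I(X;Y)\le mC$.

**Remark 1.** For $q=0$ the theorem bounds $H(Y)$. Writing answers in binary therefore extends it to larger answer alphabets. It covers sliding-window encoders in any dimension. It also covers smooth encoders, in which each label affects a fixed set of at most $d$ output bits. For those encoders it answers the question on update-efficient lossy compression in [4, Sec. VIII].

**Remark 2.** We do not determine the leading constant. We also do not treat adaptive queries, or resonant noise levels under other distortion measures.

**Technique.** We take a noisy sample of the answers, so sparse that a typical element lies in only a small multiple of $\ln d$ sampled queries. The labels then evolve by a reversible Markov chain that preserves their joint law with the sample. Its rates are chosen so that the divergence in (2) hardly grows.

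If that divergence is much smaller than the sample size, the evolved labels know little about which answers were sampled. They must then agree with almost all answers, so the decoder's output hardly changes. Time reversal, however, forces the output to change at a constant fraction of the refreshed labels. The output would thus reveal where labels were refreshed, and a nearly optimal scheme has no information to spare for that.

The idea of moving the input step by step while following a few answers comes from [10]. Lemma 4 is an instance of Yau's relative entropy method [14]. The proof occupies Sections IV and V; the noiseless case needs only Section IV.

## IV. Proof of Theorem 3

Throughout, $A$ denotes constants that depend only on the instance and $M$. It suffices to treat large $d$, since the hypothesis weakens as $d$ grows. By (2), $m\ge Rn$. We repeatedly use the variational inequality
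$$\mathbb E_\nu\phi\le D(\nu\|\pi)+\ln\mathbb E_\pi e^\phi.\tag{3}$$

### A. Two properties of nearly optimal schemes

**Lemma 2.** *Let $(X',Y')$ be a copy of $(X,Y)$, coupled to it so that $\mathbb E\,d_H(Y,Y')\le\gamma m$, where $\gamma\le1/2$. Then*
$$\sum_i\Pr(\mu_i^Y\ne\mu_i^{Y'})\le A\big(\mathcal E+mh(\gamma)+\mathbb E\,d_H(X,X')\big).$$

*Proof.* Let $\nu_i,\nu_i'$ be the laws of $X_i,X_i'$ given $(Y,Y')$. We have
$$\mathbb E\,D(P_{X|Y,Y'}\|\mu^Y)=\mathcal E+I(X;Y'|Y)\le\mathcal E+mh(\gamma).$$
Since $\mu^Y$ is a product, Pinsker's inequality bounds $\sum_i\mathbb E\|\nu_i-\mu_i^Y\|^2$ by the same quantity. The same holds for $\sum_i\mathbb E\|\nu_i'-\mu_i^{Y'}\|^2$. Also $\sum_i\mathbb E\|\nu_i-\nu_i'\|\le\mathbb E\,d_H(X,X')$. When $\mu_i^Y\ne\mu_i^{Y'}$, one of these three distances is at least a third of the minimum distance in $\mathcal M$. ∎

Put $\theta=1/4$ if $q=0$, and $\theta=q/2$ otherwise. Say that element $i$ is *locked to $\mu\in\mathcal M$ at $x$* if $\Pr(\mu_i^Y\ne\mu\mid X=x)\le\theta$.

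**Lemma 3.** *There is $c_0>0$ such that for every $\eta>0$ the following holds once $\mathcal E/n$ is small enough. For some $\mu_*\in\mathcal M$ and some label $b_*$, the indicator $g_i(x)$ that $i$ is locked to $\mu_*$ at $x$ satisfies*
$$\sum_i\Pr\big(g_i(X)=1,\ \mu_i^Y\ne\mu_*\big)\le\eta n,\tag{4}$$
$$\sum_i\mathbb E\,g_i(X)\big(\mathbf 1\{X_i=b_*\}-P(b_*)\big)\ge c_0n.\tag{5}$$

*Proof for $q=0$.* Let $G(\mu,b)=\sum_i\mathbb E\,\mathbf 1\{\mu_i^Y=\mu\}(\mathbf 1\{X_i=b\}-P(b))$. Since $\sum_bP(b)\ln(\mu(b)/P(b))\le0$, inequality (1) gives
$$\sum_{\mu,b}G(\mu,b)\ln\frac{\mu(b)}{P(b)}\ge nR.$$
Also $\sum_bG(\mu,b)=0$. Hence, whatever the value of $q$,
$$G(\mu_*,b_*)\ge nR/(Lk^2|\mathcal M|)\quad\text{for some }\mu_*,b_*.\tag{6}$$
For $q=0$ we have $g_i(X)=\mathbf 1\{\mu_i^Y=\mu_*\}$, which gives both claims. ∎

The case $q>0$ is proved in Section V.

### B. Evolving the labels

Set
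$$\omega=\frac{c_0\ln d}{80d},\qquad\kappa=d^{-1/20},\qquad t=d^{-2/3},\qquad s=\kappa^2t=d^{-23/30}.$$

Form a sample $V$ from $Y$. Independently for each $j$, let $V_j$ equal $Y_j$, $-Y_j$ or $0$ with probabilities $2\omega/3$, $\omega/3$ and $1-\omega$. Let $J=\{j:V_j\ne0\}$. The law of $X$ given $V$ is proportional to $P^n(x)w(x)$, where
$$w(x)=\prod_{j\in J}w_j(x),\qquad w_j(x)=1+\tfrac{1-2q}{3}V_jf_j(x)\in[\tfrac23,\tfrac43].$$

Let $J_i=\{j\in J:i\in S_j\}$, and call $i$ *active* if $|J_i|\le(\ln d)/20$. By Markov's inequality, the expected number of inactive elements is at most $c_0n/4$. Put $r_i=0$ for inactive $i$. For active $i$ put
$$r_i(x)=\prod_{j\in J_i}\frac{2}{3w_j(x)}\in[\kappa,1].$$
The key property is that **$w(x)r_i(x)$ does not depend on $x_i$.**

Start from $X(0)=X$, and at rate $r_i(X(u))$ replace label $i$ by a fresh draw from $P$. By the key property, this chain is stationary and reversible given $V$. In particular $(X(u),V)$ has the law of $(X,V)$. Also $\mathbb E\,d_H(X,X(t))\le tn$.

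Define $\Phi(u)=\mathbb E\,D(P_{X(u)|Y,V}\|\mu^Y)$, so that $\Phi(0)=\mathcal E$.

**Lemma 4.** *For large $d$, $\Phi(t)\le2\mathcal E+n/d$.*

*Proof.* Fix $(Y,V)$ and write $\mu=\mu^Y$. Let $\nu_u$ be the conditional law of $X(u)$, let $\mathcal L$ be the generator, and put $\phi=\nu_u/(\mu w)$. For $u>0$ the support of $\nu_u$ is a fixed union of closed classes, and we work on it. From $\ln v\le v-1$,
$$\frac{d}{du}\sum_x\nu_u\ln\phi=\sum_x\nu_u\,\mathcal L\ln\phi\le\sum_x\mu w\,\mathcal L\phi.$$
Write $x^{i\to b}$ for $x$ with label $i$ replaced by $b$. The key property lets us sum out $x_i$:
$$\sum_{x,b}\mu(x)w(x)r_i(x)P(b)\phi(x^{i\to b})=\sum_x\nu_u(x)r_i(x)\frac{P(x_i)}{\mu_i(x_i)}.$$
So the derivative is at most $\mathbb E_{\nu_u}\sum_ir_i(x)\psi_i(x_i)$, where $\psi_i=P/\mu_i-1$.

Under $\mu$ the $\psi_i(x_i)$ are independent, bounded and centered. The vector $(r_i(x))_i\in[0,1]^n$ takes at most $2^{|J|}$ values. Summing over these values and using Hoeffding's lemma,
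$$\ln\mathbb E_\mu\exp\Big(d^{-1/2}\sum_ir_i\psi_i\Big)\le|J|+An/d.$$
By (3), the derivative is at most $\sqrt d\,\big(D(\nu_u\|\mu)+|J|+An/d\big)$.

Now average over $(Y,V)$. The mean of $\sum_x\nu_u\ln\phi$ is $\Phi(u)-\mathbb E\ln w(X(u))$, and the last term is constant by stationarity. Thus $\Phi^*=\max_{u\le t}\Phi(u)$ satisfies
$$\Phi^*\le\mathcal E+d^{-1/6}(\Phi^*+\omega m+An/d).$$
The claim follows. ∎

**Lemma 5.** *For $0<\beta\le1$,*
$$2(1-2q)\,\mathbb E\,d_H\big(F(X),F(X(t))\big)\le\frac{3\Phi(t)}{\beta\omega}+3\beta m+2\omega m.$$

*Proof.* Since $\mu^Y$ does not depend on $V$, we have $I(X(t);V|Y)\le\Phi(t)$. By stationarity, $\mathbb E\langle V,F(X(t))\rangle=\omega m(1-2q)/3$.

Apply (3) to $\beta\langle V,F(X(t))\rangle$, with the reference law under which $V$ and $X(t)$ are independent given $Y$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$\frac{\beta\omega m(1-2q)}3\le\Phi(t)+\frac{\beta\omega}3\,\mathbb E\langle Y,F(X(t))\rangle+\beta^2\omega m.$$
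Given $(X,V,X(t))$, each $Y_j$ with $j\notin J$ has mean $(1-2q)f_j(X)$. Therefore
$$\mathbb E\langle Y,F(X(t))\rangle\le(1-2q)\big(m-2\,\mathbb E\,d_H(F(X),F(X(t)))\big)+2\omega m.$$
Combine the two displays. ∎

### C. The decoder's output must change

Let $Y'=F(X(t))Z'$, where $Z'$ is fresh noise. Put $e_i=g_i(X)\mathbf 1\{\mu_i^{Y'}\ne\mu_*\}$.

**Lemma 6.** *If $d$ is large, $\mathcal E\le sn$ and (5) holds, then $\sum_i\mathbb Ee_i\ge c_1n$, where $c_1=\exp(-320L/(\theta c_0))$.*

*Proof.* Sums over $i$ in this proof run over active elements. Inactive labels stay equal to $X_i$ in every vector we construct.

*Step 1: the clocks have a short description.* We realize the chain by a random time change [15, Ch. 6]. Let $\Pi=(\Pi_i)$ be independent unit-rate Poisson processes whose points carry independent marks of law $P$. Then $X_i(u)$ is the mark of the last point of $\Pi_i$ up to time $\int_0^ur_i(X(v))\,dv$, or $X_i$ if there is none. Let $\tau_i$ be this integral at $u=t$.

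Take $N=\lceil\kappa^{-4}\ln d\rceil$ independent uniform times $u_1,\dots,u_N\in[0,t]$, and define
$$\Gamma=\big(f_j(X(u_l))\big)_{j\in J,\,l\le N},\qquad\sigma_i=\frac tN\sum_lr_i(X(u_l))\in[\kappa t,t].$$
Each $\sigma_i$ is a function of $(V,\Gamma)$. By Hoeffding's inequality, $\Pr(|\tau_i-\sigma_i|>s)\le2d^{-2}\le s$.

Let $U=(U_i)$ be fresh uniform variables on $[0,1]$, and put $\Lambda=(X,Y,V,U,\Gamma)$. Since $\Pi$ is independent of $(X,Y,V,U)$,
$$I(\Pi;\Lambda)\le H(\Gamma|V)\le N\omega m=O(nd^{-4/5}\ln^2d)\le sn.$$
Let $\bar{\mathbb E}$ average over a fresh copy of $\Pi$ with $\Lambda$ fixed. Then (3) gives
$$\mathbb E\phi(\Lambda,\Pi)\le sn+\mathbb E\ln\bar{\mathbb E}e^{\phi}.\tag{7}$$

Define $\tilde X_i$ like $X_i(t)$, with $\sigma_i$ in place of $\tau_i$. The two differ only if $|\tau_i-\sigma_i|>s$ or $\Pi_i$ has a point within $s$ of $\sigma_i$. By (7), the expected total number of such points is at most $sn+2(e-1)sn$. Hence
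$$\mathbb E\,d_H(\tilde X,X(t))\le6sn.\tag{8}$$

*Step 2: locked labels drift.* Write $\chi_i(x)=\mathbf 1\{x_i=b_*\}$, and let
$$\xi_i=g_i(X)\big(\chi_i(X)-\chi_i(\tilde X)\big)/\sigma_i.$$
Under $\bar{\mathbb E}$ these variables are independent, and both $|\xi_i|$ and $\bar{\mathbb E}\xi_i^2$ are at most $1/(\kappa t)$. Since $(1-e^{-\sigma_i})/\sigma_i\in[1-t,1]$,
$$\bar{\mathbb E}\xi_i\ge g_i(X)\big(\chi_i(X)-P(b_*)\big)-t.$$
Apply (7) to $-\kappa^{3/2}t\sum_i\xi_i$, again using $e^v\le1+v+v^2$. With (5) and the bound on inactive elements, this gives
$$\mathbb E\sum_i\xi_i\ge(3c_0/4-t-2\sqrt\kappa)\,n.$$
By (8), replacing $\tilde X$ by $X(t)$ costs at most $6\kappa n$. So
$$\mathbb E\sum_i\frac{g_i(X)\big(\chi_i(X)-\chi_i(X(t))\big)}{\sigma_i}\ge\frac{c_0n}2.\tag{9}$$

*Step 3: time reversal.* Reversing the path and replacing each $u_l$ by $t-u_l$ preserves their joint law with $V$, and leaves each $\sigma_i$ unchanged. The part of the sum in (9) with $g_i(X(t))=1$ changes sign under this operation, so its mean is zero.

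In the remaining terms $g_i(X(t))=0$. The fresh noise then gives $\mu_i^{Y'}\ne\mu_*$ with conditional probability above $\theta$. Therefore
$$\mathbb E\sum_i\frac{e_i\,\mathbf 1\{X_i(t)\ne X_i\}}{\sigma_i}\ge\frac{\theta c_0n}2.\tag{10}$$

View $[0,\sigma_i)$ as a circle, and take the arc of length $s$ starting at $\sigma_iU_i$. Let $B_i$ count the points of $\Pi_i$ on this arc. Given everything except $U$, each point of $\Pi_i$ in $[0,\sigma_i)$ lies on the arc with probability $s/\sigma_i$. There is such a point whenever $\tilde X_i\ne X_i$. So (8) and (10) give
$$\mathbb E\sum_ie_iB_i\ge s(\theta c_0/2-6\kappa)n\ge\theta c_0sn/4.\tag{11}$$

*Step 4: the answers say little about $B$.* Define $X^*$ like $\tilde X$, after deleting the points on the arcs. By (7), $\mathbb E\sum_iB_i\le3sn$. With (8), this gives $\mathbb E\,d_H(X^*,X(t))\le9sn$.

Under $\bar{\mathbb E}$, the vector $B$ is independent of $X^*$ and has a product Poisson$(s)$ law, which we call $\pi$. Data processing and the chain rule give
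$$\mathbb E\,D(P_{B|\Lambda,X^*,Y'}\|\pi)\le sn+I(B;Y'|\Lambda,X^*).\tag{12}$$

To bound the last term, define the kernel
$$\tilde P(y|x)=\frac{P_Y(y)e^{a^y(x)}}{\Psi(x)},\qquad\Psi(x)=\sum_yP_Y(y)e^{a^y(x)}.$$
Changing one label changes $\ln\tilde P(y|x)$ by at most $4L$. Given $(B,\Lambda,X^*,X(t))$, the law of $Y'$ is $P_{Y|X}(\cdot|X(t))$. Hence
$$
\begin{aligned}
I(B;Y'|\Lambda,X^*)&\le\mathbb E\ln\frac{P_{Y|X}(Y'|X(t))}{\tilde P(Y'|X^*)}\\
&\le\mathbb E\ln\frac{P_{Y|X}(Y|X)}{\tilde P(Y|X)}+36Lsn\\
&=\mathcal E+\mathbb E\ln\Psi(X)+36Lsn.
\end{aligned}
$$
Since $\mathbb E\Psi(X)=1$, we have $\mathbb E\ln\Psi(X)\le0$. So (12) is at most $40Lsn$.

Finally, the $e_i$ are functions of $(\Lambda,Y')$. Applying (3) with reference law $\pi$ gives, for every $\alpha>0$,
$$\alpha\,\mathbb E\sum_ie_iB_i\le40Lsn+se^\alpha\,\mathbb E\sum_ie_i.$$
For $\alpha=320L/(\theta c_0)$, the left side is at least $80Lsn$ by (11). The claim follows. ∎

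### D. Completing the proof

Fix $\eta=c_1/2$ and a small constant $\beta>0$. Suppose that $\mathcal E\le\beta^2\omega n$. For large $d$, Lemmas 3 and 6 apply, and Lemma 4 gives $\Phi(t)\le3\beta^2\omega n$. By Lemma 5 and $m\ge Rn$,
$$\mathbb E\,d_H(F(X),F(X(t)))\le\gamma m,\qquad\gamma=A(\beta+\omega).$$

Let $Y^\circ=F(X)Z'$, with the same noise as $Y'$. Apply (4) to $(X,Y^\circ)$, and Lemma 2 to the pairs $(X,Y^\circ)$ and $(X(t),Y')$. This gives
$$c_1n\le\sum_i\mathbb Ee_i\le\frac{c_1n}2+A\big(\omega+Mh(\gamma)+t\big)n.$$
This is false when $\beta$ is small and $d$ is large. Hence $\mathcal E>\beta^2\omega n$, and (2) proves Theorem 3. ∎

## V. Proof of Lemma 3 for Noisy Queries

Let $q>0$. It suffices to consider sequences of schemes with $\mathcal E\le\epsilon n$, where $0<\epsilon\to0$. All limits refer to such a sequence. Locality is not used in this section.

Let $i$ be a uniformly random element. Write $y^j$ for $y$ with answer $j$ flipped. Call $j$ *pivotal* if $\mu_i^{Y^j}\ne\mu_i^Y$.

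**Lemma 7.** *Let $j=j(i,X)$ and $j'=j'(i,X)$ be distinct query indices.*

*(a) If $q$ is not resonant, then $\Pr(j\text{ is pivotal})\to0$.*

*(b) For two labels under Hamming distortion, $\Pr(j\text{ and }j'\text{ are both pivotal})\to0$.*

*Proof.* We reveal a random set of labels, a device used in [17]. Let $T$ contain each element independently with probability $1-\sqrt\epsilon$.

The sum $\sum_l\mathbb E\,D(P_{X_l|Y,X_{T\setminus l}}\|\mu_l^Y)$ is nondecreasing in the density of $T$, by convexity. Its integral over all densities is $\mathcal E$, by the chain rule in a random order. Hence
$$\sum_l\mathbb E\,D(P_{X_l|Y,X_{T\setminus l}}\|\mu_l^Y)\le\sqrt\epsilon\,n.\tag{13}$$

For a query $l$, let $v_l(y)=\mathbb E[\operatorname{Var}(f_l(X)\mid Y,X_T)\mid Y=y]$. The answers are independent given $X$, so Pinsker's inequality yields
$$\frac{(1-2q)^2}2\sum_l\mathbb Ev_l(Y)\le\sum_lI(X;Y_l|Y_{-l},X_T)\le I(X;Y|X_T)\le\sqrt\epsilon\,n\ln k.\tag{14}$$

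Suppose the event in (a) or (b) has probability bounded below along a subsequence. Constants may now depend on this bound. Condition on the event, keep $i,j,j'$ and the value $y$ of $Y$, and discard $X$.

Flipping an answer changes $P_{Y|X}$ by a factor of at most $1/q$. So each $\tilde y\in\{y,y^j,y^{j'},y^{jj'}\}$ satisfies
$$\Pr(i=i_0,\ \tilde y=y_0)\le AP_Y(y_0)/n\quad\text{for all }i_0,y_0.\tag{15}$$
Also, the posteriors of $X$ at answer vectors differing in one place have ratio in $[q^2,q^{-2}]$.

*We claim that $v_j(y)\to0$ in probability.* Given $(y,j)$, draw $N$ independent copies of $i$, where $N$ is a large constant, and let $S$ be the set drawn.

For any $\tilde y$, the divergence $D(P_{X_S|\tilde y}\|\mu_S^{\tilde y})$ is at most the sum over $S$ of the chain-rule terms of $D(P_{X|\tilde y}\|\mu^{\tilde y})$. By (15), its mean is at most $AN\epsilon$ for both $\tilde y=y$ and $\tilde y=y^j$.

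If the draws are distinct, then $\mu_S^y$ and $\mu_S^{y^j}$ differ in all $N$ factors. For large $N$ their distance exceeds $1-q^2/2$. The two posteriors, however, are at distance at most $1-q^2$. By Pinsker's inequality, the draws are therefore distinct with probability $o(1)$.

Fix $\zeta>0$, and call a value of $i$ *light* if its probability given $(y,j)$ is at most $\zeta/N^2$. When the light values have total mass at least $\zeta$, the draws are distinct with conditional probability at least $\zeta^N/2$. Thus $i$ is light with probability at most $\zeta+o(1)$.

If $(y_0,j_0)$ admits a value that is not light, then (15) gives
$$\Pr(y=y_0,\ j=j_0)\le AN^2P_Y(y_0)/(\zeta n).$$
By (14), such pairs contribute $o(1)$ to $\mathbb Ev_j(y)$. Since $\zeta$ is arbitrary, the claim follows. In case (b) it holds for $j'$ too.

Now draw $\bar X$ from $P_{X|Y=y}$, and draw $T$ independently. Let $\nu^{\tilde y}$ be the law of $X$ given $Y=\tilde y$ and $X_{T\setminus i}=\bar X_{T\setminus i}$. With probability tending to one, the following hold.

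- The $i$th marginal of each $\nu^{\tilde y}$ is within $o(1)$ of $\mu_i^{\tilde y}$. This follows from (13), (15) and the bounded ratio of posteriors.
- Under $\nu^y$, the sign $y_jf_j(X)$ equals some function $\varphi(X_i)$ except with probability $o(1)$. This follows from the claim.

By Bayes' rule,
$$\nu^{y^j}(x)\propto\nu^y(x)\big(q/(1-q)\big)^{y_jf_j(x)}.$$
There are finitely many choices for $\varphi$ and for the distinct laws $\mu=\mu_i^y$ and $\mu'=\mu_i^{y^j}$. So eventually $\mu'\propto\mu\,(q/(1-q))^\varphi$ holds exactly. Then $q$ is resonant, which proves (a).

In case (b), $\mathcal M=\{\mu,\mu'\}$, and each of the two flips multiplies the posterior by $\mu'(x_i)/\mu(x_i)$, up to normalization and vanishing error. The $i$th marginal of $\nu^{y^{jj'}}$ is then within $o(1)$ of the law proportional to $\mu'^2/\mu$. This law is not in $\mathcal M$, which contradicts the first item. ∎

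We also need the Majority is Stablest theorem [16, Theorem 4.4], in the following form. Let $\phi(Z)\in\{0,1\}$, and call $\Pr(\phi(Z)\ne\phi(Z^j))$ the influence of $j$. Let $Z^{(\gamma)}$ be obtained by redrawing each coordinate of $Z$ with probability $\gamma$.

*For each $\zeta>0$ there is $c_\zeta>0$ with the following property. For fixed $q$ and $\gamma\in(0,1/2)$, if $\operatorname{Var}\phi\ge\zeta$ and all influences are small enough, then $\Pr(\phi(Z)\ne\phi(Z^{(\gamma)}))\ge c_\zeta\sqrt\gamma$.*

Call a family of Boolean functions $\phi_{i,x}$ *stable* if, for each fixed $\gamma\in(0,1/2)$,
$$\Pr\big(\phi_{i,X}(Z)\ne\phi_{i,X}(Z^{(\gamma)})\big)\le Ah(\gamma)+o(1).$$
Since $h(\gamma)=o(\sqrt\gamma)$ as $\gamma\to0$, the theorem implies:

(∗) If the largest influence of a stable family tends to zero in probability over $(i,X)$, then so does its variance.

By Lemma 2, the family $\phi_{i,x}(z)=\mathbf 1\{\mu_i^{F(x)z}=\mu\}$ is stable for each $\mu\in\mathcal M$. Fixing one coordinate of $z$ preserves stability, at the cost of a factor $2/q$.

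**Nonresonant $q$.** Apply Lemma 7(a) with $j$ the most influential coordinate, and then (∗). We find that $\Pr(\mu_i^Y=\mu\mid i,X)$ approaches $\{0,1\}$ in probability, for each $\mu$. So the events "$i$ is locked to $\mu$ at $X$" and "$\mu_i^Y=\mu$" differ with probability $o(1)$. This gives (4), and (5) follows from (6).

**Two labels, Hamming distortion, $q=\delta$, nonuniform prior.** Assume $p=P(1)<1/2$. Here $\mathcal M=\{\mu_0,\mu_1\}$ with $\mu_b(b)=1-q$. Take $\mu=\mu_1$ in the definition of $\phi_{i,x}$, and let $j$ be its most influential coordinate.

The indicator that $j$ is pivotal forms a stable family. If flipping $j'$ changes this indicator, then both $j$ and $j'$ are pivotal at some corner of the square they span. By Lemma 7(b) and (∗), the mean of the indicator approaches $\{0,1\}$ in probability. We split the pairs $(i,x)$ accordingly.

- Where the mean is near 0, all influences of $\phi_{i,x}$ vanish. By (∗), $\phi_{i,x}$ is nearly constant.
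- Where the mean is near 1, Lemma 7(b) shows that all other influences vanish. By (∗), $\phi_{i,x}$ is nearly constant once $z_j$ is fixed, and it takes opposite values for the two signs of $z_j$.

Thus $\Pr(\mu_i^Y=\mu_1\mid i,X)$ approaches $\{0,q,1-q,1\}$ in probability. Since $\theta=q/2$, this gives (4) for both members of $\mathcal M$.

For (5), put $u_b=\Pr(\mu_i^Y=\mu_1\mid X_i=b)$ and $l_c(b)=\Pr(i\text{ is locked to }\mu_c\mid X_i=b)$. Up to $o(1)$,
$$u_1\le l_1(1)+(1-q)\big(1-l_0(1)-l_1(1)\big),\qquad u_0\ge l_1(0)+q\big(1-l_0(0)-l_1(0)\big).$$
It follows that
$$qu_1-(1-q)u_0\le\sum_{c=0}^1|l_c(1)-l_c(0)|+o(1).\tag{16}$$

On the other hand, $\mathbb E\|P_{X_i|Y}-\mu_i^Y\|\to0$ by Pinsker's inequality. So $\Pr(\mu_i^Y=\mu_1)\to\hat p=(p-q)/(1-2q)>0$, and the left side of (16) tends to
$$\hat p\,q(1-q)\Big(\frac1p-\frac1{1-p}\Big)>0.$$
Hence $l_c(b)-l_c(1-b)$ is eventually at least a fixed positive constant for some $c$ and $b$. With $\mu_*=\mu_c$ and $b_*=b$, the left side of (5) is $np(1-p)$ times this difference. ∎

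## References

[1] A. Mazumdar and S. Pal, "Semisupervised clustering by queries and locally encodable source coding," *IEEE Trans. Inf. Theory*, 67(2):1141–1155, 2021. arXiv:1904.00507.

[2] V. B. Chandar, *Sparse Graph Codes for Compression, Sensing, and Secrecy*, PhD thesis, MIT, 2010.

[3] A. Montanari and E. Mossel, "Smooth compression, Gallager bound and nonlinear sparse-graph codes," *Proc. ISIT*, 2008.

[4] A. Mazumdar, V. Chandar, and G. W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes," *IEEE J. Sel. Areas Commun.*, 32(5):976–988, 2014.

[5] J. Pang, H. Mahdavifar, and S. S. Pradhan, "Coding for crowdsourced classification with XOR queries," *Proc. ITW*, 2019.

[6] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[7] R. J. Pilc, "The transmission distortion of a source as a function of the encoding block length," *Bell Syst. Tech. J.*, 47, 1968.

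[8] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, part one: Known statistics," *IEEE Trans. Inf. Theory*, 43(1), 1997.

[9] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

[10] V. Lecomte, P. Ramakrishnan, and L.-Y. Tan, "The composition complexity of majority," *Proc. CCC*, 2022. arXiv:2205.02374.

[11] V. Lecomte and P. Ramakrishnan, "Optimal shallow circuits for Majority," arXiv:2609.34029, 2026.

[12] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[13] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, 49(5), 2003.

[14] H.-T. Yau, "Relative entropy and hydrodynamics of Ginzburg–Landau models," *Lett. Math. Phys.*, 22, 1991.

[15] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

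[16] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, 171(1):295–341, 2010.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 19(4), 2008.
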